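# Learning a flat manifold at a rate governed by its codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isomap and related methods assume that the data lie on an isometric image of a convex domain of $\mathbb R^d$. Under a curvature bound, the known guarantees for $n$ random samples are of order $(\log n/n)^{2/d}$, the minimax rate for arbitrary $d$-dimensional manifolds. We show that flatness allows much faster learning when the codimension $m$ is small. Away from the boundary, the minimax rate for recovering a flat hypersurface, and for recovering its latent geometry, is exactly $(\log n/n)^2$ in every dimension. In codimension $m$ we attain $(\log n/n)^{1/m}$, and $(\log n/n)^{2/m}$ under a nondegeneracy condition. Our lower bounds show that the second exponent is optimal for $m\le2$ and cannot exceed $2/(m-1)$ for $3\le m\le d+1$. For $m>d$, flatness does not help in reconstructing the manifold. When the points near the boundary must be embedded too, the minimax rate is $n^{-3/d}$, up to logarithms, if $m=1$ or $m\le d/3$.

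**Keywords.** Manifold learning; Isometric embedding; Minimax rate; Gauss map; Manifold with boundary.

## 1. Introduction

Manifold learning starts from the hypothesis that data in $\mathbb R^p$ lie on a manifold $M$ of dimension $d<p$. For the task of unrolling $M$ to have a well-defined answer, one usually adds that $M$ is flat, meaning that it is the image of a domain $\Omega\subset\mathbb R^d$ under an isometric embedding. This model underlies Isomap [23], Hessian eigenmaps [15] and the analysis of maximum variance unfolding [6]. Its standard example is the Swiss roll. This work concerns the accuracy with which such a manifold, and its latent coordinates, can be learned from $n$ random samples.

For convex $\Omega$ and bounded curvature, Arias-Castro and Chau [4] recover the latent coordinates of any $\varepsilon$-dense sample with error $O(\varepsilon^2)$. They prove that this is optimal for the worst such sample. For i.i.d. data their bound is $(\log n/n)^{2/d}$, which is also the minimax Hausdorff rate for manifolds that need not be flat [17, 21]. Neither lower bound covers i.i.d. samples from a flat manifold: the first chooses the sample, and the second uses intrinsically curved manifolds. To our knowledge, it has been open whether this rate is optimal in the isometric model.

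We show that the answer depends on the codimension $m=p-d$. A flat manifold can bend in at most $m$ directions at each point, and it contains long affine pieces in the other directions. A sample point therefore carries information about distant parts of the manifold.

Our contributions are the following.

1. For $m=1$ and every $d\ge2$, the minimax rate away from the boundary is $(\log n/n)^2$. This holds both for reconstructing $M$ and for the distortion of the learned coordinates.
2. In any codimension, let $k\le\min(m,d)$ be the rank of the Gauss map. One estimator, which does not know $k$, attains $(\log n/n)^{1/k}$ in general and $(\log n/n)^{2/k}$ on nondegenerate manifolds. We prove that the second rate is optimal, except possibly when $k=m\ge3$.
3. For embedding all sample points, the minimax exponent is $3/d$ whenever $m=1$ or $m\le d/3$.

We briefly place these results in the statistical literature. Guarantees for Isomap and maximum variance unfolding appear in [5, 6, 8]. Minimax rates for general manifolds are known for Hausdorff loss [17, 21], tangent spaces and curvature [3], geodesic distances [2], and manifolds with boundary [1]. All these exponents tend to zero as $d$ grows. Dimension-free exponents are known for ridge functions [11], whose graphs are cylinders. There the direction of invariance is a single parameter, whereas here it is an unknown field that may degenerate.

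The geometric facts we need are classical. They are due to Chern and Kuiper [10], Hartman and Nirenberg [19], and Hartman [18]. Our proof for rank one also uses a quantitative form of Gallucci's sixteen point theorem [13].

Section 2 reviews flat submanifolds. Section 3 introduces the model and the estimator. Section 4 states the upper and lower bounds, and Section 5 describes what remains open. The proofs are in the appendices. Table 1 lists the notation.

*Table 1. Notation.*

| Symbol | Meaning |
|---|---|
| $d,\ m,\ p=d+m$ | Dimension, codimension and ambient dimension |
| $\Omega,\ \Phi,\ M=\Phi(\Omega)$ | Latent domain, isometric embedding and manifold |
| $\Omega_t,\ M_t$ | Points of $\Omega$ at distance at least $t$ from $\partial\Omega$, and their image |
| $\mathcal X=\{X_i=\Phi(Y_i)\}_{i=1}^n$ | The sample |
| $k$ | Rank of the Gauss map |
| $B_r$ | Open ball of radius $r$ about $0$ in $\mathbb R^d$ |
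| $c,\ C$ | Positive constants depending only on $d$, $m$ and the regularity parameter $A$ |

## 2. Review of flat submanifolds

**Definition 2.1.** Let $V\subset\mathbb R^d$ be open and $g\in C^2(V;\mathbb R^q)$. The *nullity space*, the *rank* and the *Taylor map* of $g$ at $x$ are
$$N_g(x)=\{v: D^2g(x)[v,\cdot]=0\},\qquad \operatorname{rk}_g(x)=d-\dim N_g(x),\qquad \ell^g_x=g(x)+Dg(x)(\cdot-x).$$
A point is *regular* if the rank is constant near it.

The rank is lower semicontinuous. Hence, in any open set, the points of largest rank are regular.

If $D\Phi^\top D\Phi=I_d$, the *Gauss map* of $\Phi$ is the projector $P=D\Phi\,D\Phi^\top$ onto the tangent space.

**Proposition 2.1** (Chern–Kuiper). *If $\Phi\in C^2(V;\mathbb R^{d+m})$ and $D\Phi^\top D\Phi=I_d$, then $\ker DP=N_\Phi$ and $\operatorname{rk}_\Phi\le m$.*

**Proposition 2.2** (Hartman–Nirenberg, Hartman). *Let $x$ be a regular point of rank $j$, let $v\in N_g(x)$, and suppose $[x,x+v]\subset V$. One of the following holds.*

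1. *Every point of the segment is regular of rank $j$, and $\ell^g$ and $N_g$ are constant on it.*
2. *The segment contains a point $y$ with $\ell^g_y=\ell^g_x$ such that every neighborhood of $y$ contains a point of rank greater than $j$.*

Appendix A gives short proofs that are valid for $C^2$ maps.

## 3. An estimator for flat manifolds

### 3.1. The model and the idea behind the estimator

Fix $d\ge2$, $m\ge1$ and $A\ge1$.

**Assumption 3.1.** The set $\Omega\subset\mathbb R^d$ is compact and convex, with $B_{1/A}\subset\Omega\subset B_A$. The map $\Phi:\Omega\to\mathbb R^p$ is $C^2$ and satisfies
$$D\Phi^\top D\Phi=I_d,\qquad\|D^2\Phi\|\le A,\qquad|\Phi(y)-\Phi(y')|\ge|y-y'|/A .$$

We call such a pair $(\Omega,\Phi)$ a *model*, and $\max\operatorname{rk}_\Phi$ its *Gauss rank*.

**Assumption 3.2.** The points $Y_1,\dots,Y_n$ are i.i.d. on $\Omega$ with a density bounded below by $1/A$. We observe only $X_i=\Phi(Y_i)$.

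The next assumption is used only where it is mentioned.

**Assumption 3.3** (nondegeneracy). The rank of $\Phi$ is constant. Moreover, whenever $0<t\le1/A$, $y\in\Omega_t$ and $|y'-y|\le t$,
$$\operatorname{dist}(y'-y,N_\Phi(y))\le A\|P(y')-P(y)\| .$$

Any fixed model of constant rank on $\Omega$ satisfies Assumption 3.3 for large $A$. Indeed, $P$ is constant along $y+N_\Phi(y)$ by Proposition 2.2, and $DP$ is uniformly continuous and uniformly injective on $N_\Phi^\perp$.

The estimator fits a flat manifold through the data and requires that no simple convex set cut out a large unsampled piece of it. Let $\mathcal H$ be the family of intersections of at most $2p+1$ open or closed half-spaces of $\mathbb R^p$.

> **Algorithm 1.**
> 1. Inputs: $\mathcal X$, $d$, $A$ and a threshold $\delta>0$.
> 2. Call a model with image $M'$ *admissible* if $\mathcal X\subset M'$ and $\operatorname{vol}_d(M'\cap H)\le\delta$ for every $H\in\mathcal H$ disjoint from $\mathcal X$.
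> 3. Choose an admissible model $(\hat\Omega,\hat\Phi)$ of smallest Gauss rank. If there is none, choose any model.
> 4. Output $\hat M=\hat\Phi(\hat\Omega)$ and the encoder $\hat\Psi(z)\in\arg\min_{y\in\hat\Omega}|z-\hat\Phi(y)|$.

The idea is as follows. Locally, two admissible manifolds are graphs of maps $u$ and $\hat u$. Suppose they differ by $h^2$ at some point. The curvature bound alone shows that they differ on a ball of volume about $h^d$. Flatness shows that they differ on a long box of much larger volume, and such a box contains a sample point.

### 3.2. Relation between the rank and long affine pieces

A given point need not lie on any long affine piece, because alternative (2) of Proposition 2.2 can occur. The following statement is a sufficient substitute.

**Proposition 3.1.** *Let $g\in C^2(B(x_0,R);\mathbb R^q)$ have rank at most $k\le d$. For every $a\in\mathbb R^d$ there is a $(d-k)$-dimensional cube $F\subset B(x_0,R/2)$, of side $R/(4(d+1)\sqrt d)$, such that*
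$$\ell^g_x=\ell^g_{x_0}\quad\text{and}\quad a\cdot x\ge a\cdot x_0\qquad\text{for all }x\in F .$$

### 3.3. Selection of the threshold

The threshold must be large enough for the true model to be admissible.

**Proposition 3.2.** *There is $C_0=C_0(p,A)$ such that, under Assumptions 3.1 and 3.2 and with*
$$\delta=C_0\log n/n,$$
*the true model is admissible with probability at least $1-n^{-2}$.*

We use this $\delta$ throughout. All upper bounds below hold on this one event, for every choice made in Steps 3 and 4.

## 4. Theoretical analysis

### 4.1. Preliminary definitions

**Definition 4.1.** Let $t>0$. The *reconstruction loss* of a set $S\subset\mathbb R^p$ and the *distortion* of a map $\Psi:\mathbb R^p\to\mathbb R^d$ are
$$\mathsf R_t(S)=\max\Big\{\sup_{z\in M_t}\operatorname{dist}(z,S),\ \sup_{z\in S}\operatorname{dist}(z,M)\Big\},$$
$$\mathsf D_t(\Psi)=\sup_{y\ne y'\in\Omega_t}\left|\frac{|\Psi(\Phi(y))-\Psi(\Phi(y'))|}{|y-y'|}-1\right| .$$
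The *embedding loss* of $\hat Y_1,\dots,\hat Y_n\in\mathbb R^d$ is $\mathsf E=\min_T\max_i|\hat Y_i-TY_i|$, where $T$ ranges over the isometries of $\mathbb R^d$.

**Definition 4.2.** Let $k\in\{1,\dots,d\}$ be an upper bound for the Gauss rank of the true model. By Proposition 2.1, we may always take $k=\min(m,d)$. Set
$$\kappa=\begin{cases}k&\text{if $k=1$ or Assumption 3.3 holds,}\\ \min(2k,d)&\text{otherwise.}\end{cases}$$

### 4.2. Analysis away from the boundary

The following theorem is proved in Appendix B.

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, there are constants $c_1,C$ such that, with probability at least $1-n^{-2}$, for all $t\in[C\delta^{1/d},1/A]$,*
$$\mathsf R_t(\hat M_{c_1t})+\mathsf D_t(\hat\Psi)\le C\left(\frac{\log n}{n\,t^{\,d-\kappa}}\right)^{2/\kappa}.$$

The corresponding lower bound is proved in Appendix C.

**Theorem 4.2.** *Let $1\le k\le\min(m,d)$, and suppose $k\le2$ or $k<m$. Let $A\ge A_0(d,m)$, let $0<t\le1/A$, and let $n$ be large. Consider the uniformly sampled models of Gauss rank $k$ that satisfy Assumption 3.3.*

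1. *For every estimator $\hat S$, one of these models gives $\mathsf R_t(\hat S)\ge c(\log n/n)^{2/k}$ with probability at least $1/3$.*
2. *If $k=1$, the same holds for the distortion $\mathsf D_t$ of every estimated encoder.*

Table 2 records what the two theorems say about the minimax reconstruction rate $(\log n/n)^\alpha$ at a fixed depth $t$. The exponent previously available is $2/d$ in every row.

*Table 2. The minimax exponent $\alpha$.*

| Codimension | All flat models | Nondegenerate models |
|---|---|---|
| $m=1$ | $\alpha=2$ | $\alpha=2$ |
| $m=2$ | $2/\min(4,d)\le\alpha\le1$ | $\alpha=1$ |
| $3\le m\le d$ | $2/\min(2m,d)\le\alpha\le2/(m-1)$ | $2/m\le\alpha\le2/(m-1)$ |
| $m\ge d+1$ | $\alpha=2/d$ | $\alpha=2/d$ |

For surfaces the answer is complete: the rate is $(\log n/n)^2$ in $\mathbb R^3$, and $\log n/n$ in $\mathbb R^p$ for all $p\ge4$. The gain is also available in high codimension when the Gauss rank is small. For example, a cylinder over a curve in any $\mathbb R^p$ is learned at the rate $(\log n/n)^2$.

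### 4.3. Analysis up to the boundary

Near $\partial M$ the affine pieces are short, and the dimension reappears. The following theorem is proved in Appendix D.

**Theorem 4.3.** *Let $n$ be large.*

1. *Under Assumptions 3.1 and 3.2, with probability at least $1-n^{-2}$, the points $\hat Y_i=\hat\Psi(X_i)$ satisfy*
$$\mathsf E\le C\begin{cases}\delta^{3/d}&\text{if }3\kappa<2d,\\ \delta^{3/d}\log n&\text{if }3\kappa=2d,\\ \delta^{2/\kappa}&\text{if }3\kappa>2d.\end{cases}$$
2. *Let $m\ge1$ and $A\ge A_0(d,m)$. For every estimator there are a model of Gauss rank at most one and a density as in Assumption 3.2 for which $\mathsf E\ge cn^{-3/d}$ with probability at least $c$.*

Thus the minimax exponent for embedding the whole sample is $3/d$ if $m=1$ or $3m\le d$. For the Swiss roll, every sample point is embedded with error $O((\log n/n)^{3/2})$, where the bound of [4] is of order $\log n/n$.

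## 5. Discussion

We have shown that, away from the boundary, the difficulty of learning a flat manifold is controlled by the rank of its Gauss map, and hence by its codimension. Two gaps remain in Table 2.

First, for degenerate manifolds of rank $k\ge2$, we do not know whether the exponent $1/k$ can be raised to $2/k$. This would require a higher-rank analogue of Lemma B.7.

Second, Theorem 4.2 does not cover $k=m\ge3$. The isometry equations are then overdetermined [7], so the true exponent may be larger than $2/m$.

Algorithm 1 is an information-theoretic procedure, and we have no polynomial-time implementation of it. We also treat only noiseless data. Both limitations are natural subjects for further work.

## Appendix A. Proofs of the propositions

### A.1. Proof of Proposition 2.1

Differentiating $\partial_i\Phi\cdot\partial_j\Phi=\delta_{ij}$ and permuting the indices gives $\partial_i\Phi\cdot\partial_{jl}\Phi=0$. So $\beta=D^2\Phi(y)$ takes values in the $m$-dimensional normal space. It follows that $DP[v]\,D\Phi=\beta(v,\cdot)$, and hence $\ker DP=N_\Phi$.

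The identity
$$\partial_l(\partial_i\Phi\cdot\partial_{jq}\Phi)-\partial_q(\partial_i\Phi\cdot\partial_{jl}\Phi)=\partial_{il}\Phi\cdot\partial_{jq}\Phi-\partial_{iq}\Phi\cdot\partial_{jl}\Phi$$
holds for smooth maps, and therefore holds distributionally for $C^2$ maps. Its left side vanishes. This gives the Gauss equation $\beta(a,b)\cdot\beta(a',b')=\beta(a,b')\cdot\beta(a',b)$.

We now follow Moore [22]. Choose $a$ such that $\beta(a,\cdot)$ has the largest possible rank. Its kernel has dimension at least $d-m$. Let $v$ lie in this kernel and let $a'$ be arbitrary. For small $\tau\ne0$, the range of $\beta(a+\tau a',\cdot)$ contains $\beta(a',v)$. By maximality, this range converges to that of $\beta(a,\cdot)$ as $\tau\to0$. Hence $\beta(a',v)=\beta(a,b)$ for some $b$. Then
$$|\beta(a',v)|^2=\beta(a,b)\cdot\beta(a',v)=\beta(a,v)\cdot\beta(a',b)=0 .$$
So $v\in N_\Phi(y)$. ∎

### A.2. Proof of Proposition 2.2

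The map $J:x\mapsto\ell^g_x$ is $C^1$, with $DJ(x)v=D^2g(x)[v,\cdot-x]$. Thus $\ker DJ=N_g$. By the constant rank theorem, $J$ is a submersion from a neighborhood $W$ of $x$ onto a $j$-dimensional manifold $\Gamma$.

Let $x',x''\in W$ lie in the same fiber. Then $DJ(x')$ and $DJ(x'')$ have the same range, and every affine map in this range vanishes at $x''$. Hence $x''-x'\in N_g(x')$. By dimension, each fiber is an open subset of $x'+N_g(x')$, and $N_g$ is constant on it. By continuation we obtain:

$(*)$ $J$ and $N_g$ are constant on every segment of regular points that starts in a nullity direction.

If $[x,x+v]$ consists of regular points, (1) follows. Otherwise, let $y=x+t^*v$ be its first irregular point. Then $J(y)=J(x)$ by $(*)$ and continuity.

Take a small $t_1>0$, and take $C^1$ local sections $s_0,s_1$ of $J:W\to\Gamma$ through $x$ and $x+t_1v$. Put $\sigma_t=s_0+(t/t_1)(s_1-s_0)$. For each $t<t^*$, $(*)$ gives $J\circ\sigma_t=\mathrm{id}$ near $J(x)$. So $DJ(x+tv)D\sigma_t$ is the identity on $T_{J(x)}\Gamma$. Letting $t\uparrow t^*$ gives $\operatorname{rk}_g(y)\ge j$. The rank is therefore at least $j$ near $y$. Since $y$ is irregular, (2) follows. ∎

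### A.3. Proof of Proposition 3.1

Let $s$ be the stated side length and let $\eta>0$ be small. Choose a regular point $x_1$ with $|x_1-x_0|+\|J(x_1)-J(x_0)\|<\eta$. Take an orthonormal basis $(e_i)$ of $N_g(x_1)$ with $a\cdot e_i\ge0$, and let $F_1=x_1+\sum_i[0,s]e_i$.

If $J$ is constant on $F_1$, stop. Otherwise, Proposition 2.2 gives a point $y\in F_1$ with $J(y)=J(x_1)$ that is a limit of regular points of higher rank. Choose one of them, $x_2$, with $|x_2-y|+\|J(x_2)-J(y)\|<\eta$, and repeat.

The rank increases in each round, so the process stops within $k+1$ rounds. It stays within distance $R/4+(k+1)\eta$ of $x_0$. On any $(d-k)$-dimensional face of the last cube,
$$\|J(x)-J(x_0)\|\le(k+1)\eta,\qquad a\cdot x\ge a\cdot x_0-(k+1)|a|\eta .$$
Let $\eta\to0$ along a sequence for which these faces converge. ∎

### A.4. Proof of Proposition 3.2

The class $\mathcal H$ has a finite VC dimension $v=v(p)$. We use the $\varepsilon$-net theorem [9]. For $n\ge\max(v,8/\varepsilon)$, the probability that some $H\in\mathcal H$ of probability at least $\varepsilon$ misses the sample is at most $2(2en/v)^v2^{-\varepsilon n/2}$. Take $\varepsilon=\delta/A$ and $C_0$ large. ∎

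## Appendix B. Proof of Theorem 4.1

We work on the event of Proposition 3.2. Both models are then admissible and have Gauss rank at most $k$. Put $h_0=\delta^{1/d}$. In Sections B.1–B.4 we assume $C_2h_0\le t\le1/A$, where the large constant $C_2$ is fixed last.

### B.1. A common chart

**Lemma B.1.** *There are constants $C_1,c_1$ such that the following statements hold, also with the two models exchanged.*

1. *Every point of $M$ is within distance $C_1h_0$ of $\hat M$.*
2. *Let $z\in M_t$ and $r=c_1t$. Use orthonormal coordinates $(x,\nu)\in T_zM\times(T_zM)^\perp$ centered at $z$, and let $Z=B_r\times(-r,r)^m$. Then $M\cap Z\subset M_r$ and $\hat M\cap Z\subset\hat M_r$. These two sets are the graphs of maps $u,\hat u\in C^2(B_r)$ of rank at most $k$, whose first and second derivatives are bounded by $C$.*

*Proof.* By convexity, $|\Omega\cap B(y,s)|\ge cs^d$ for $y\in\Omega$ and $s\le1$. By admissibility, a cube of side $Ch_0$ centered at any point of $M$ contains a sample point. That point lies in $\hat M$, which proves (1).

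Write $z=\Phi(y)$ and choose $\hat y$ with $|\hat\Phi(\hat y)-z|\le C_1h_0$. Put $Q=D\Phi(y)$ and $\hat Q=D\hat\Phi(\hat y)$. Let $s=\eta t$ for a small constant $\eta$. We may assume $C_1h_0\le\eta s$.

For a unit vector $v$, (1) gives a point $\hat y+s\hat v\in\hat\Omega$ whose image is within $\eta s$ of $\Phi(y+sv)$. Assumption 3.1 gives $|\hat v|\le3A$, and Taylor's formula gives $|Qv-\hat Q\hat v|\le C\eta$. Hence there is an orthogonal matrix $O$ with
$$\|Q-\hat QO\|\le C\eta,\qquad|\hat v-Ov|\le C\eta\quad\text{for every unit }v .$$
The convex set $(\hat\Omega-\hat y)/s$ thus comes within $C\eta$ of every unit vector. So $B(\hat y,s/2)\subset\hat\Omega$.

On this ball, the tangential part $\hat\psi=Q^\top(\hat\Phi-z)$ has derivative within $C\eta$ of $O^\top$, and the normal part has derivative at most $C\eta$. Hence $\hat\psi$ is a diffeomorphism on the ball. For small $c_1$ and large $C_2$, its image contains $B_r$, and the resulting graph over $B_r$ lies in $Z$.

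Conversely, every point of $\hat M\cap Z$ has its latent coordinate within $A(\sqrt{m+1}\,r+C_1h_0)\le s/4$ of $\hat y$. So it belongs to this graph and to $\hat M_r$.

The derivative bounds follow from the chain rule. Since $D\hat u\circ\hat\psi$ is a smooth function of $D\hat\Phi$, the rank of $\hat u$ is at most $k$. The same argument applies to $M$. ∎

Fix such a chart and put $w=u-\hat u$. The next three sections prove that
$$|w|\le C(\delta/r^{d-\kappa})^{2/\kappa}\quad\text{on }B_{r/4}.\tag{B.1}$$

### B.2. Lemmas on where the two graphs agree

**Lemma B.2.** *Let $Q\subset B_r$ be a box.*

1. *If $|Q|>\delta$, then $w$ vanishes somewhere in $Q$.*
2. *If $u$ or $\hat u$ is within $a$ of an affine map $\ell$ on $Q$, in the norm $|\cdot|_\infty$, then $|\{x\in Q:|w(x)|_\infty>2a\}|\le2m\delta$.*

*Proof.* In (1), the set $Q\times(-r,r)^m$ belongs to $\mathcal H$ and meets $M$ in volume at least $|Q|$. So it contains a sample point, which lies on both graphs.

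In (2), suppose that $\hat u$ is close to $\ell$. The $2m$ sets $\{(x,\nu)\in Q\times(-r,r)^m:\pm(\nu_j-\ell_j(x))>a\}$ belong to $\mathcal H$ and miss $\hat M\supset\mathcal X$. Each therefore meets $M$ in volume at most $\delta$. The other case is symmetric. ∎

For $0<h\le r/(8\sqrt d)$, call a point $x$ *good* if $|w(x)|\le C_3h^2$ and $\|Dw(x)\|\le C_3h$. Otherwise call it *bad*.

**Lemma B.3.** *For a suitable constant $C_3$ the following holds. Let $k<d$, and let $F\subset B_{3r/4}$ be a $(d-k)$-dimensional cube of side at least $h$ on which $Du$ or $D\hat u$ is constant. Then the bad points of $F$ have $(d-k)$-dimensional measure at most $C\delta h^{-k}$.*

*Proof.* Choose $h'\in[h/2,h]$ dividing the side of $F$, and let $Q$ be the orthogonal product $F\times[0,h']^k$. By Taylor's formula and Lemma B.2(2), $|w|\le Ch^2$ on $Q$ outside an exceptional set of measure at most $2m\delta$.

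Tile $Q$ by cubes of side $h'$. At most $4m\delta/h'^d$ tiles are at least half exceptional. On any other tile, the Taylor map of $w$ at the center is $O(h^2)$ on half of the tile. An affine map with this property is $O(h^2)$ on the whole tile and has slope $O(h)$. Since $\|D^2w\|\le C$, every point of that tile is good. ∎

### B.3. The general case and the nondegenerate case

**Lemma B.4.** *The bound (B.1) holds with $\kappa=\min(2k,d)$.*

*Proof.* Let $x_0\in B_{r/4}$ and $\epsilon=|w(x_0)|>0$. Put $f=w\cdot w(x_0)/\epsilon$. Since $N_f\supset N_u\cap N_{\hat u}$, the rank of $f$ is at most $\kappa$.

Apply Proposition 3.1 with $R=r/2$ and $a=\nabla f(x_0)$. It gives a $(d-\kappa)$-dimensional cube $F\subset B_{r/2}$ of side $cr$ on which $f\ge\epsilon$ and $\nabla f=a$. Take orthonormal vectors $e_1,\dots,e_\kappa$ normal to $F$ with $a\cdot e_i\ge0$. Let
$$Q=F+\sum_i[0,b]e_i,\qquad b=c'\min(\sqrt\epsilon,r).$$
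For small $c'$ we have $Q\subset B_r$ and $f\ge\epsilon-Cb^2>0$ on $Q$. Lemma B.2(1) now gives $r^{d-\kappa}b^\kappa\le C\delta$. For large $C_2$ this excludes $b=c'r$, and (B.1) follows. ∎

**Lemma B.5.** *Under Assumption 3.3, the bound (B.1) holds with $\kappa=k$.*

*Proof.* By Lemma B.4 we may assume $k<d$. We first express Assumption 3.3 in the chart.

Let $x\in B_r$ have latent coordinate $y\in\Omega$. By Proposition 2.2, $D\Phi$ is constant on $(y+N_\Phi(y))\cap\Omega$. The chart map is $1$-Lipschitz and is affine on this set. It sends the set into an affine subspace $L_x$, covering $L_x\cap B_r$, and $Du$ is constant there. Assumption 3.3 gives
$$\operatorname{dist}(x',L_x)\le C\|Du(x')-Du(x)\|\qquad(x'\in B_r).\tag{B.2}$$
If $x'\in\bar B_{r/2}$ is within $r/4$ of $L_x$, Taylor's formula at the nearest point of $L_x$ gives
$$|u(x')-\ell^u_x(x')|\le C\operatorname{dist}(x',L_x)^2 .\tag{B.3}$$

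Let $x_0\in B_{r/4}$, $\hat\ell=\ell^{\hat u}_{x_0}$ and $h=C_4(\delta/r^{d-k})^{1/k}$. Let $E$ be the compact set of good points of $\bar B_{r/2}$ at which $\hat u$ has Taylor map $\hat\ell$. For large $C_4$, Lemma B.3 shows that every cube given by Proposition 3.1, for $\hat u$ and $R=r/2$, meets $E$. So $E$ meets every closed half-space containing $x_0$. Hence $x_0$ is a convex combination of points of $E$.

Fix $x\in E$. For every $x'\in E$ we have $\|Du(x')-Du(x)\|\le2C_3h$. By (B.2), (B.3) and the goodness of $x'$,
$$\operatorname{dist}(x',L_x)\le Ch,\qquad|\hat\ell(x')-\ell^u_x(x')|\le Ch^2 .$$
Both left sides are convex in $x'$, so both bounds hold at $x_0$. One more application of (B.3) gives $|u(x_0)-\hat\ell(x_0)|\le Ch^2$. ∎

### B.4. The case of rank one

Without nondegeneracy, the affine pieces of the two graphs may cross. The next lemma recovers the value of $w$ at one crossing from its values at fifteen others.

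**Lemma B.6.** *There are absolute constants $\eta_*,C>0$ with the following property. For $0\le i,j\le3$, let $\lambda_i$ and $\mu_j$ be lines in $\mathbb R^2$ whose equations differ from $\xi_1=i$ and $\xi_2=j$ by at most $\eta_*$ in each coefficient. Let $f_i$ and $g_j$ be affine functions on these lines, and put $w_{ij}=(f_i-g_j)(\lambda_i\cap\mu_j)$. Then*
$$|w_{00}|\le Ce,\qquad\text{where }e=\max_{(i,j)\ne(0,0)}|w_{ij}| .$$

*Proof.* A projective map close to a translation sends $\lambda_1,\lambda_2$ to $\xi_1=0,1$, and $\mu_1,\mu_2$ to $\xi_2=0,1$. Dividing by its denominator, which is close to $1$, turns affine functions into affine functions of the new coordinates. So we may assume that these four lines are in this position.

Modify every $f_i$ so that it agrees with $g_1$ and $g_2$ at the crossings. Then modify $g_0$ and $g_3$ so that they agree with $f_1$ and $f_2$. This changes each $w_{ij}$ by $O(e)$. After subtracting one affine function on $\mathbb R^2$, we have $f_1=g_1=0$, $f_2=\tau\xi_2$ and $g_2=\tau\xi_1$ for some $\tau$.

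For $i,j\in\{0,3\}$, write $\lambda_i:\xi_1=s_i+\beta_i\xi_2$ and $\mu_j:\xi_2=t_j+\alpha_j\xi_1$. Then $f_i=\tau(s_i+\beta_i)\xi_2$ and $g_j=\tau(t_j+\alpha_j)\xi_1$. The two lines meet at $(s_i+\beta_it_j,\ t_j+\alpha_js_i)/(1-\alpha_j\beta_i)$.

Put $S_i=s_i(s_i+\beta_i-1)$ and $T_j=t_j(t_j+\alpha_j-1)$. These numbers are close to $2$, because $s_i$ and $t_j$ are close to $-1$ or $2$. Substitution gives
$$\frac{(1-\alpha_j\beta_i)\,w_{ij}}{S_iT_j}=\frac{\tau\alpha_j}{T_j}-\frac{\tau\beta_i}{S_i}.$$
The alternating sum of the right side over $i,j\in\{0,3\}$ is zero. Hence $w_{00}$ is a bounded linear combination of $w_{03}$, $w_{30}$ and $w_{33}$. ∎

**Lemma B.7.** *If $k=1$, the bound (B.1) holds with $\kappa=1$.*

*Proof.* Move the origin to a given point of $B_{r/4}$, and put $R=r/2$. Let $h=C_4\delta/r^{d-1}$. We must show that $|w(0)|\le Ch^2$.

*Step 1: foliations.* By Proposition 2.2, each point of $B_R$ where $u$ has rank one lies on a hyperplane along which $Du$ and $N_u$ are constant throughout $B_R$. Distinct hyperplanes of this kind do not meet in $B_R$.

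Consider those that meet $B_{\eta_0R}$, where $\eta_0$ is a small constant. They make angles $O(\eta_0)$ with each other. In suitable orthonormal coordinates they are therefore graphs $x_1=s+b(s)\cdot\bar x$, indexed by $s$ in some set $S$, with $|b|\le C\eta_0$. They are disjoint over $|\bar x|\le R/2$, so $b$ is $2/R$-Lipschitz.

Extend $b$ to $\bar S$ by continuity, affinely across the bounded gaps, and as a constant on the unbounded ones. If $S$ is empty, take $b=0$. The resulting hyperplanes foliate $B_{\eta_0R}$. On the added leaves, $D^2u=0$ inside this ball.

Thus $B_{\eta_0R}$ is foliated by hyperplanes along which $Du$ is constant, and their unit normal $\mathbf n$ is $C/R$-Lipschitz. In the same way, $\hat u$ has a foliation with normal $\hat{\mathbf n}$.

Let $\theta$ be the angle between $\mathbf n(0)$ and $\hat{\mathbf n}(0)$, with signs chosen so that $\theta\le\pi/2$. If $\theta=0$, then $w$ is affine on the common leaf through $0$. For large $C_4$, Lemma B.3 gives a pair of good points $\pm x$ on this leaf, and we are done. Assume from now on that $\theta>0$.

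*Step 2: adapted coordinates.* Let $\varrho=\eta R$ for a small constant $\eta$, and set
$$\xi_1=\frac{\mathbf n(0)\cdot x}{\varrho\sin\theta},\qquad\xi_2=\frac{\hat{\mathbf n}(0)\cdot x}{\varrho\sin\theta}.$$
Let $\varrho\xi_3,\dots,\varrho\xi_d$ be orthonormal coordinates on $\{\mathbf n(0),\hat{\mathbf n}(0)\}^\perp$. Then $|x|\le C\varrho|\xi|$. Put $K=10\sqrt d$.

A point with $|\xi|\le K$ is within distance $K\varrho\sin\theta$ of the leaf $\xi_1=0$. At such a point,
$$|\mathbf n-\mathbf n(0)|\le C\eta\sin\theta.\tag{B.4}$$
So the $u$-leaf through it is a graph $\xi_1=\sigma+\beta(\sigma)\cdot\bar\xi$, where $\bar\xi=(\xi_2,\dots,\xi_d)$ and $|\beta|\le C\eta$. These leaves are disjoint over $|\bar\xi|\le2K$, so $\beta$ is $1/(2K)$-Lipschitz. Hence $\xi\mapsto(\sigma,\bar\xi)$ is bi-Lipschitz on $\{|\xi|\le K\}$. The same holds for the $\hat u$-leaves, with a label $\hat\sigma$ and with $\xi_1,\xi_2$ exchanged.

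By (B.4), the map $x\mapsto\bar\xi$ is $C/\varrho$-Lipschitz on each $u$-leaf. By Lemma B.3, the bad points with $|\xi|\le K$ on any leaf of either family therefore have measure at most
$$\zeta=\frac{C\delta}{h\varrho^{d-1}}\le\frac{C}{C_4\eta^{d-1}}$$
in the new coordinates. By Fubini's theorem, the bad points of $\{|\xi|\le K\}$ have volume at most $C\zeta$.

*Step 3: a good grid.* Draw $a_1,a_2$ independently and uniformly from $[0,1]^{d-2}$, and consider the plane $\Pi=\{(\xi_1,\xi_2,\xi_1a_1+\xi_2a_2)\}$. If $\max(\xi_1,\xi_2)\ge1/2$, the vector $\xi_1a_1+\xi_2a_2$ has a bounded density. By Markov's inequality, we can fix $\Pi$ such that:

- its bad points in $[1/2,4]^2$ have area at most $C\zeta$;
- its bad points in $[1/2,4]\times\{0\}$ and in $\{0\}\times[1/2,4]$ have length at most $C\zeta$.

Put $\sigma_0=\hat\sigma_0=0$. For $i=1,2,3$, draw $\sigma_i$ and $\hat\sigma_i$ independently and uniformly from $[i,i+\eta]$. Let $\lambda_i$ and $\mu_j$ be the traces on $\Pi$ of the leaves with labels $\sigma_i$ and $\hat\sigma_j$. For small $\eta$, Lemma B.6 applies to these lines.

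The labels are Lipschitz functions on $\Pi$. So each of the fifteen crossings other than the origin is bad with probability at most $C\zeta/\eta^2$. For large $C_4$, some choice makes all fifteen good. The map $u$ is affine on each $\lambda_i$, and $\hat u$ is affine on each $\mu_j$. Lemma B.6, applied to each component, gives $|w(0)|\le Ch^2$. ∎

### B.5. Combining the lemmas to prove Theorem 4.1

Put $\epsilon(t)=(\delta/t^{d-\kappa})^{2/\kappa}$, which is at most $h_0^2$. We use (B.1) at depths between $c_1^2t/2$ and $t$. This changes $\epsilon=\epsilon(t)$ only by a constant factor. Since $\|D^2w\|\le C$, (B.1) and Taylor's formula also give $\|Dw\|\le C\sqrt\epsilon$ on $B_{r/8}$.

*Reconstruction.* By (B.1), each $z\in M_t$ is within $C\epsilon$ of $\hat M_{c_1t}$. Conversely, let $\hat z\in\hat M_{c_1t}$. By Lemma B.1, it is within $C_1h_0$ of a point $z\in M_{c_1^2t}$. In the chart at $z$, it lies over $B_{r/4}$. So it is within $C\epsilon$ of $M$.

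*Distortion.* Let $F=\hat\Psi\circ\Phi$ and $y\in\Omega_{c_1^2t/2}$. All minimizers of $\frac12|\Phi(y)-\hat\Phi(\cdot)|^2$ are interior points within $C\epsilon$ of each other, and the Hessian between them is $I+O(\epsilon)$. So the minimizer is unique. The implicit function theorem gives
$$DF(y)=(I+O(\epsilon))\,D\hat\Phi(F(y))^\top D\Phi(y).$$
The two tangent spaces make an angle $O(\sqrt\epsilon)$, so the singular values of $DF$ are $1+O(\epsilon)$. Since $\Omega_t$ is convex, $|F(a)-F(b)|\le(1+C\epsilon)|a-b|$ for $a,b\in\Omega_t$.

Next, $F$ is injective on $\Omega_{c_1^2t}$. If $F(b)=F(b')$, the chord $\Phi(b)-\Phi(b')$ has length $O(\epsilon)$ and is normal to $\hat M$. A nonzero chord of that length would make an angle $O(\sqrt\epsilon)$ with the tangent space of $\hat M$. So $b=b'$.

Finally, the segment $[F(a),F(b)]$ lies in $\hat\Omega_{c_1t}$. By Lemma B.1, its preimage under $F$ lies in the compact set $\Omega_{c_1^2t}$, near which $F$ is a local diffeomorphism. So the segment lifts to a path starting at $a$, and by injectivity this path ends at $b$. Therefore $|a-b|\le(1+C\epsilon)|F(a)-F(b)|$. ∎

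## Appendix C. Proof of Theorem 4.2

### C.1. Flat perturbations with small support

Let $\Theta_0(y)=(\cos y_1,\sin y_1,\dots,\cos y_k,\sin y_k,0,\dots,0)\in\mathbb R^{k+m}$ parametrize a flat torus.

**Lemma C.1.** *Suppose $k\le2$ or $k<m$. There is a constant $C_5$ such that, for every small $\varsigma>0$ and all small $h$, there is a $C^2$ isometric immersion $\Theta_h:\mathbb R^k\to\mathbb R^{k+m}$ with the following properties.*

1. *$\Theta_h=\Theta_0$ outside the ball of radius $C_5h$, and $\|D^2\Theta_h-D^2\Theta_0\|\le C\varsigma$.*
2. *Some point of the image of this ball is at distance at least $c\varsigma h^2$ from the torus.*
3. *If $k=1$, the two images of the ball share two points whose arc distances are $4h$ and at least $4h+\varsigma h^3/2$, respectively.*

*Proof.* **Case $k=1$.** Let $g\ge0$ be smooth and supported in $[-1,1]$, with $\int g=1$. In polar coordinates, take the curve of radius
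$$1+\varsigma h^2\big[g(\phi/h+2)-a\,g(\phi/h-2)\big].$$
A bump $bh^2g(\cdot/h)$ changes the length by $bh^3+O(b^2h^3)$. So some $a\in[1/2,2]$ leaves the total length unchanged. The curvature is $1+O(\varsigma)$. Parametrize the curve by arc length. Properties (1) and (2) follow, and (3) holds for the points at angles $-4h$ and $0$.

**Case $3\le k<m$.** We compose $\Theta_0$ with a bending of the ambient space, a standard device [14]. Let $e=\Theta_0(0)/\sqrt k$, and let $e_*$ be a unit vector orthogonal to the span of the torus. On $[-1,1]^k$, the function $\sigma=\sqrt k-e\cdot\Theta_0$ is comparable to $|y|^2$.

Let $\gamma$ be a unit-speed plane curve with $\gamma(s)=(s,0)$ for $s\ge1$, with $|\gamma''|\le\varsigma$, and with $|\gamma_2(0)|\ge c\varsigma$. On $[-1,1]^k$, set
$$\Theta_h=\Theta_0+\big(\sigma-h^2\gamma_1(\sigma/h^2)\big)e+h^2\gamma_2(\sigma/h^2)e_* ,$$
and set $\Theta_h=\Theta_0$ elsewhere. In the induced metric, $d\sigma^2$ is replaced by $|\gamma'|^2d\sigma^2$, so $\Theta_h$ is isometric. The perturbation is supported where $\sigma\le h^2$, and there $|\nabla\sigma|\le Ch$. This gives (1). The $e_*$ component at $y=0$ gives (2).

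**Case $k=2$.** Here there may be no spare direction. We solve the flatness equation by a compactly supported implicit function argument, in the spirit of [12].

Near $\Theta_0(0)$, the torus is the graph of $x\mapsto h^2U_h(x/h)$, where
$$U_h(\xi)=\Big(\xi_i^2\big/\big(1+\sqrt{1-h^2\xi_i^2}\big)\Big)_{i=1,2}.$$
Let $E_j$ be the space of $H^j(\mathbb R^2)$ functions that are supported in the closed unit disc and are even in each variable. For $W\in E_5^2$, put $V=U_h+W$ and $G=(I+h^2DV\,DV^\top)^{-1}$. The Gaussian curvature of the graph of $h^2V(\cdot/h)$, multiplied by its area density, is
$$\mathcal K(h,W)=\frac{\partial_{11}V^\top G\,\partial_{22}V-\partial_{12}V^\top G\,\partial_{12}V}{\sqrt{\det(I+h^2DV^\top DV)}} .$$
It vanishes outside the unit disc, and $\mathcal K(h,0)=0$. It has mean zero by the Gauss–Bonnet theorem for $h\ne0$, and by continuity for $h=0$. Since $H^3$ is an algebra, $\mathcal K$ is a smooth map from a neighborhood of $0$ in $\mathbb R\times E_5^2$ to the mean-zero subspace of $E_3$. Its partial derivative in $W$ at $0$ is
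$$LW=\partial_{22}W_1+\partial_{11}W_2 .$$

We claim that $L$ is onto. Bogovskii's theorem [16, Section III.3] states that a mean-zero function in $H^j_0$ of a disc is the divergence of a field in $H^{j+1}_0$. We apply it repeatedly, symmetrizing each solution under the two reflections.

Given $f$, write $f=\partial_1a+\partial_2b$. Both $a$ and $b$ are odd in one variable, so they have mean zero. Write $a=\partial_1a_1+\partial_2a_2$ and $b=\partial_1b_1+\partial_2b_2$. The function $a_2+b_1$ is odd in each variable, so it equals $\partial_1q_1+\partial_2q_2$. Then
$$f=\partial_{22}(b_2+\partial_1q_2)+\partial_{11}(a_1+\partial_2q_1),$$
and both expressions in parentheses lie in $E_5$. This proves the claim.

Choose a smooth $\varphi\in E_7$ such that $W^0=(\partial_{11}\varphi,-\partial_{22}\varphi)$ does not vanish at $0$. Then $LW^0=0$. The implicit function theorem gives a smooth map $W^1(h,\varsigma)\in(\ker L)^\perp$ with $\mathcal K(h,\varsigma W^0+W^1)=0$. It satisfies $W^1(h,0)=0$ and $\partial_\varsigma W^1(0,0)=0$. Hence $\|W^1\|_{C^3}\le C\varsigma(h+\varsigma)$. This gives a flat graph that satisfies (2).

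Replace the corresponding disc of the immersed plane $\Theta_0$ by this graph. The result is complete, simply connected and flat, so it is isometric to $\mathbb R^2$. On the connected exterior of the disc the isometry is a rigid motion, which we normalize to be the identity. This defines $\Theta_h$.

On the disc, $D^2\Theta_h$ is the second fundamental form in the frame $D\Theta_h=D\Theta_0(0)+O(h)$. It therefore equals $D^2\Theta_0+O(\varsigma+h)$, which gives (1). ∎

### C.2. The testing argument

We use a hypercube of perturbations, as Kim and Zhou [21] do for general manifolds. Take $N\asymp h^{-k}$ centers in $[-1/3,1/3]^k$, at mutual distance at least $3C_5h$. The torus is homogeneous, so the perturbation of Lemma C.1 can be placed at any center.

For $\omega\in\{0,1\}^N$, let $\Theta_\omega$ be perturbed at the centers $j$ with $\omega_j=1$. Put
$$\Phi_\omega(y)=(\Theta_\omega(y_1,\dots,y_k),y_{k+1},\dots,y_d)\quad\text{on }\Omega=[-1,1]^d .$$
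The map $\Phi_\omega-\Phi_0$ is $Ch$-Lipschitz, so Assumption 3.1 holds for large $A$.

The difference $P_\omega-P_0$ of the Gauss maps is $C\varsigma$-Lipschitz and depends only on $y_1,\dots,y_k$. Moreover, $\|P_0(y)-P_0(y')\|=\max_{i\le k}|\sin(y_i-y_i')|$. So Assumption 3.3 holds, with rank $k$, once we fix a small $\varsigma$.

Each of the $N$ cells $\{y:|(y_1,\dots,y_k)-\text{center}|\le C_5h\}$ has the same probability $\pi\asymp h^k$. Take $h=(c\log n/n)^{1/k}$ with $n\pi\le\frac12\log n$. The number of cells containing no $Y_i$ has mean $N(1-\pi)^n\to\infty$. Its variance is at most its mean, because $(1-2\pi)^n\le(1-\pi)^{2n}$. So some cell is empty with probability $1-o(1)$.

Condition on the $Y_i$, and let $j$ be the first empty cell. Flipping $\omega_j$ does not change the data. By Lemma C.1(2), no set has $\mathsf R_t<ch^2$ for both resulting models. For $k=1$, Lemma C.1(3) shows that no encoder has $\mathsf D_t<ch^2$ for both. For uniformly random $\omega$, the loss is therefore at least $ch^2$ with probability at least $1/2-o(1)$. ∎

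## Appendix D. Proof of Theorem 4.3

### D.1. The upper bound

We need an elementary case of John's rigidity theorem [20].

**Lemma D.1.** *Let $\bar B(x,s)\subset E\subset\bar B(x,Ls)$. Suppose $F:E\to\mathbb R^d$ satisfies $\big||F(a)-F(b)|^2-|a-b|^2\big|\le\epsilon s^2$ for all $a,b\in E$, with $\epsilon$ small. Then some isometry $T$ satisfies $|F-T|\le C(d,L)\,\epsilon s$ on $E$.*

*Proof.* Normalize so that $x=F(x)=0$ and $s=1$. Let $U$ have columns $F(e_1),\dots,F(e_d)$. Polarization gives $U^\top U=I+O(\epsilon)$ and $U^\top F(a)=a+O(\epsilon)$. Let $T$ be the orthogonal factor in the polar decomposition of $U$. ∎

Let $F=\hat\Psi\circ\Phi$. Fix a sample point $X=\Phi(Y)$ and put $t_j=2^{-j}/(2A)$. By convexity, the ball $D_j=\bar B((1-2^{-j})Y,t_j)$ lies in $\Omega_{t_j}$.

Let $J$ be the last index for which Theorem 4.1 applies at depth $t_J$, so that $t_J\asymp h_0$. Put
$$E_{-1}=D_0,\qquad E_j=D_j\cup D_{j+1}\ \ (0\le j<J),\qquad E_J=D_J\cup\{Y\}.$$
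By Theorem 4.1, Lemma D.1 applies to $E_j$ for $j<J$, with $s=t_{j+1}$ and $\epsilon=C\epsilon(t_{j+1})$.

It also applies to $E_J$, with $\epsilon=Ch_0^2\asymp\epsilon(t_J)$. To see this, let $a\in D_J$. The vector $\nu=\Phi(a)-\hat\Phi(F(a))$ is normal to $\hat M$ and has length $O(h_0^2)$. Since $X\in\hat M$, the chord $\hat\Phi(F(a))-X$ has length $O(h_0)$ and normal component $O(h_0^2)$. Hence
$$|\Phi(a)-X|^2=|\hat\Phi(F(a))-X|^2+O(h_0^4).$$
For a unit-speed curve of length $l$ and curvature at most $A$, the squared chord lies between $l^2-A^2l^4$ and $l^2$. Applying this in both models gives $|a-Y|^2=|F(a)-F(Y)|^2+O(h_0^4)$, as required.

Let $T_j$ be the isometry obtained for $E_j$, and note that $T_{-1}$ does not depend on $Y$. The affine map $T_j-T_{j-1}$ is $O(t_j\epsilon(t_j))$ on $D_j$. The same bound holds at $Y$, which is within $Ct_j$ of $D_j$. Therefore
$$|F(Y)-T_{-1}Y|\le C\sum_{j=0}^Jt_j\,\epsilon(t_j)=C\delta^{2/\kappa}\sum_{j=0}^Jt_j^{\,3-2d/\kappa}.$$
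Summing this geometric series gives the three cases. ∎

### D.2. The lower bound

Let $h=n^{-1/d}$. Let $\varphi$ be piecewise linear, with $\varphi(0)=0$ and slopes $3$, $2$, $1$ on $[0,h]$, $[h,2h]$, $[2h,1]$. The first model is the convex body $\{0\le y_1\le1,\ |\bar y|\le\varphi(y_1)\}$, embedded linearly and sampled uniformly. Call its three pieces the tip, the neck and the body.

For the second model, replace the interval $[h,2h]$ of the first axis by the graph of $h^2g(\cdot/h)$. Here $g\ne0$ is smooth and supported in $(1,2)$. The new arc has bounded curvature and length $h+\Delta$, where $\Delta\asymp h^3$.

Stretch the latent neck linearly to this length, and embed the new domain in the cylinder over the new curve. The slope on the neck remains between $1$ and $3$, so the domain is convex. The tip and the body have the same images as before. Keep the density on them, and spread the remaining mass uniformly over the neck. After a translation of the latent domains, both models satisfy Assumptions 3.1 and 3.2 for large $A$.

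Consider the event that the neck is empty, the tip contains a sample point, and some sample point has first ambient coordinate at least $1/2$. The tip and the neck each have probability comparable to $1/n$, so this event has probability at least $c$. On this event the data have the same law under both models.

The latent distance between the two points just mentioned differs by at least $c\Delta$ between the models. So any output has $\mathsf E\ge c\Delta/4$ under one of them. Since $\Delta\asymp n^{-3/d}$, the proof is complete. ∎
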